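\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\bdiag}{blockdiag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sat}{sat}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\SA}{\noindent\textbf{Proof.} See Appendix.\medskip}
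\newcommand{\EP}{\hfill$\blacksquare$\bigskip}

\title{\textbf{Optimal output agreement in convex port-Hamiltonian\\ networks with unknown congestion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study output agreement in port-Hamiltonian networks with constant unmatched disturbances and solvable algebraic constraints. Monshizadeh and De Persis proved local convergence to the cheapest balancing input, for quadratic costs, under the hypothesis that the edges can carry the flows that this input requires. We remove this hypothesis for networks whose Hamiltonians are convex on the whole space, with uniformly continuous edge characteristics if algebraic nodes are present. It suffices that some input, interior to the input constraints, gives an equilibrium with the desired output near which the Hamiltonians are strictly convex. A time-varying controller then achieves output agreement from every initial state, and the cost tends to the least value compatible with the edge capacities. The nodal costs may be any closed convex functions that are bounded below. The controller knows neither the capacities nor the graph, and measures no flows. We also show that no time-invariant output feedback with bounded state, even a centralized one, has this property for all such networks. A microgrid with saturating links illustrates the results.
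\end{abstract}

\section{Introduction}

In a distribution network, the actuated nodes have to bring all outputs to a common set point and to share an unknown demand at the least cost. Monshizadeh and De Persis \cite{MD15} formulated this problem for multivariable port-Hamiltonian nodes, with dynamic edges, algebraic constraints, and disturbances at nodes that have no actuator. Their Theorem~2 gives local output agreement provided that \emph{some} constant input is feasible. Their main result, Theorem~4, adds optimality by means of distributed averaging, for quadratic costs and identity input matrices. It needs the stronger hypothesis that the \emph{cheapest} input balancing the demand is feasible. This hypothesis fails as soon as one edge is too weak for the cheapest allocation, in which case we call the network congested.

The result has since been extended to classes of time-varying disturbances \cite{MD17}. For power networks, exponential convergence is proved in \cite{WDM}, strongly convex costs and directed communication are treated under a time-scale separation in \cite{SP}, and costs whose gradients agree up to scaling are treated in \cite{JCZC}. These works retain the hypothesis that the cheapest balancing input is feasible. Line limits can be enforced by primal-dual controllers, see e.g.\ \cite{MZL}, \cite{SDS}, but the limits and a model of the network are then part of the controller.

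In this paper, we show that for globally convex Hamiltonians the weaker feasibility condition already suffices for optimality. Each edge has a convex capacity set, of arbitrary shape, which is determined by its Hamiltonian and unknown to the controller. Nevertheless, the closed loop finds the best allocation that these sets allow. Compared with \cite[Theorem~4]{MD15}, the main theorem covers i) congested networks, ii) all initial states, iii) nonsmooth convex costs and hard input constraints, and iv) all input matrices of full column rank. The controller needs no communication graph. If the Hamiltonians are only locally convex and the cheapest input is feasible, as in \cite{MD15}, the same controller converges locally when its leak is small. The price is that the controller is time-varying and that the rates we prove are slow. We show that time variation is needed even with unrestricted communication, if the controller state is to stay bounded. We also show that no controller converges exponentially in a congested network with strictly convex edge Hamiltonians.

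The controller is an integrator with a vanishing leak. A constant leak is analyzed in \cite{leaky}, where it leaves a steady-state error, and a time-scheduled gain is used for microgrids in \cite{Rey}. Selecting a solution by a slowly vanishing term is the principle of Tikhonov regularization and hierarchical minimization \cite{CPS}, \cite{AC}. Those results select an equilibrium of a monotone or gradient flow. Our closed loop need not be of either type. Moreover, under congestion the optimum need not be an equilibrium at all, and the edge states may have to diverge. We therefore compare the solution with a moving family of equilibria. The proof uses shifted storage functions \cite{JOGC}, written with convex conjugates as in mirror descent \cite{NY}, and a continuous-time version of the last-iterate argument of Shamir and Zhang \cite{SZ}. For the relation between passive networks and flow optimization, see \cite{BZA}.

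Section~\ref{s:analysis} describes the steady states and the effect of congestion. Section~\ref{s:control} contains the controller and the main theorem. Section~\ref{s:case} treats a microgrid, and Section~\ref{s:conc} concludes. All proofs are given in Section~\ref{s:app}.

\medskip
\noindent\textbf{Notation.} A symbol without its node or edge index denotes the stacked vector, the block diagonal matrix, or the sum of the functions. The superscripts $1$ and $2$ restrict it to the index sets $\I_1$ and $\I_2$. The Euclidean norm is $|\cdot|$, and $X^+$ is the pseudoinverse of $X$. For a convex function $f$, we write $\dom f$ for the set where it is finite, $\partial f$ for its subdifferential, and $f^*(\nu)=\sup_z(\nu^Tz-f(z))$ for its conjugate. We call $f$ coercive if $f(z)\to\infty$ as $|z|\to\infty$.

\section{Analysis}\label{s:analysis}

We use the model of \cite{MD15}. A connected undirected graph has node set $\I=\I_1\cup\I_2$, where the union is disjoint, $M$ edges, and incidence matrix $B$. Put $\B=B\otimes I_m$. The actuated nodes form a nonempty set $\I_c\subseteq\I$. The input is $u=\col(u_i)$, $i\in\I_c$, and $Eu$ is its extension by zero to all nodes. The dynamics are
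\begin{subequations}\label{e:net}
\begin{align}
\dot x_i&=A_i\nabla H_{n,i}(x_i)+G_i\big(\sigma_i+(Eu)_i+\delta_i\big), && i\in\I_1,\\
0&=A_i\nabla H_{n,i}(x_i)+G_i\big(\sigma_i+(Eu)_i+\delta_i\big), && i\in\I_2,\\
y_i&=G_i^T\nabla H_{n,i}(x_i), && i\in\I,\\
\dot\eta&=\B^Ty,\qquad \mu=\nabla H_e(\eta),\qquad \sigma=-\B\mu .
\end{align}
\end{subequations}
Here $x_i\in\R^n$, and $A_i=J_i-R_i$ with $J_i$ skew-symmetric and $R_i$ positive definite. The matrix $G_i\in\R^{n\times m}$ has full column rank, and $\delta_i$ is an unknown constant. Further, $H_e(\eta)=\sum_kH_{e,k}(\eta_k)$ with $\eta_k\in\R^m$. The Hamiltonians $H_{n,i}$ and $H_{e,k}$ have locally Lipschitz gradients and are strictly convex on open convex sets $\Omega_{n,i}$ and $\Omega_{e,k}$. We put $\Omega_e=\prod_k\Omega_{e,k}$. All results except Theorem~\ref{t:local} also use the following condition.

\medskip
\noindent\textbf{Convexity condition:} all Hamiltonians are convex on the whole space. If $\I_2\ne\emptyset$, then in addition $\nabla H_e$ is uniformly continuous, and $\nabla H_{n,i}$ is a bijection of $\R^n$ for each $i\in\I_2$.

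\medskip
Bijectivity says that the algebraic constraints are globally solvable. The inverse is continuous by invariance of domain. The range of $\nabla H_{e,k}$ is the set of flows that edge $k$ can carry, and it may be bounded. Examples are $\nabla H_{e,k}=\tanh$, a hard saturation, and $H_{e,k}(\eta_k)=\sqrt{1+|\eta_k|^2}$, for which the range is the open unit ball.

Fix the desired output $y^\ast\in\R^m$, and let $Z_i=-G_i^TA_i^{-1}G_i$. For $s\neq0$ and $w=A_i^{-1}G_is$ we have $s^TZ_is=w^TR_iw>0$, so $Z_i$ is invertible. Put $d_i=\delta_i-Z_i^{-1}y^\ast$. Then $(\bar x,\eta)$ is an equilibrium of \eqref{e:net} with input $u$, and with all outputs equal to $y^\ast$, if and only if
\begin{equation}\label{e:ss}
\nabla H_{n,i}(\bar x_i)=-A_i^{-1}G_iZ_i^{-1}y^\ast\quad(i\in\I),\qquad \B\nabla H_e(\eta)=Eu+d .
\end{equation}

Each node $i\in\I_c$ has a cost $C_i:\R^m\to\R\cup\{+\infty\}$, which is convex, lower semicontinuous, and bounded below. The value $+\infty$ encodes input constraints. The total cost is $C(u)=\sum_{i\in\I_c}C_i(u_i)$.

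\medskip
\noindent\textbf{Feasibility condition:} the equations \eqref{e:ss} have a solution $(\bar x,\eta^0,u^0)$ with $\bar x_i\in\Omega_{n,i}$, $\eta^0\in\Omega_e$, and $u^0\in\inte\dom C$.

\medskip
For finite costs, this is the hypothesis of \cite[Theorem~2]{MD15}, and it does not involve optimality. Define
\[
e_i=\nabla H_{n,i}(x_i)-\nabla H_{n,i}(\bar x_i),\qquad \tilde y=y-\one\otimes y^\ast,\qquad r=Eu+d-\B\mu .
\]
Then \eqref{e:net} becomes
\begin{equation}\label{e:inc}
\dot x^1=A^1e^1+G^1r^1,\qquad 0=A^2e^2+G^2r^2,\qquad \tilde y=G^Te,\qquad \dot\eta=\B^T\tilde y .
\end{equation}
Let $p_i=G_i^+(x_i-\bar x_i)$ for $i\in\I_1$ and $p_i=0$ for $i\in\I_2$. The first two equations give
\begin{equation}\label{e:r}
r=\dot p-G^+Ae .
\end{equation}

We distinguish the inputs that balance the demand from those that the edges can also carry:
\[
\A=\Big\{u:\sum_{i\in\I_c}u_i+\sum_{i\in\I}d_i=0\Big\},\qquad
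\F=\big\{u: Eu+d=\B\nabla H_e(\eta)\text{ for some }\eta\in\R^{mM}\big\}.
\]
Since the graph is connected, $u\in\A$ if and only if $Eu+d\in\im\B$. Hence $\F\subseteq\A$. In \cite[Theorem~4]{MD15} the cost is minimized over $\A$, and the minimizer is assumed to lie in $\F$. Our target is instead
\[
C_{\rm opt}=\inf_{u\in\F}C(u),
\]
the infimum of the cost over all equilibria with output $y^\ast$.

\begin{lemma}\label{l:F}
Assume the convexity and feasibility conditions. Then $\cl\F$ is convex, and the infimum of $C$ over $\cl\F$ equals $C_{\rm opt}$. In particular, if the $C_i$ are strictly convex and coercive, then $C$ has a unique minimizer $\bar u$ over $\cl\F$.
\end{lemma}
\SA

The next result shows that a congested optimum cannot in general be reached by stabilizing an equilibrium. It holds however the input is generated.

\begin{proposition}\label{p:escape}
Assume the convexity and feasibility conditions. Let $H_e$ be strictly convex on the whole space, and let the $C_i$ be strictly convex and coercive. Suppose that the minimizer of $C$ over $\A$ is not in $\F$. Then $\bar u\notin\F$, and every solution of \eqref{e:net} with $x(t)\to\bar x$ and $u(t)\to\bar u$ satisfies
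\[
|\eta(t)|\to\infty,\qquad \int_0^\infty|\tilde y(t)|\,dt=\infty .
\]
\end{proposition}
\SA

\section{Control}\label{s:control}

The proximal map of $C_i$ is
\[
\prox_i(\xi_i)=\arg\min_w\big\{C_i(w)+\tfrac12|w-\xi_i|^2\big\}.
\]
It is Lipschitz with constant one, and $u_i=\prox_i(\xi_i)$ holds if and only if $\xi_i-u_i\in\partial C_i(u_i)$; see \cite{Moreau}. For the cost $\frac12u_i^TQ_iu_i$ it is the linear map $(I+Q_i)^{-1}$. At each node $i\in\I_c$ we apply the controller
\begin{subequations}\label{e:ctrl}
\begin{align}
\dot\xi_i&=k_i\big(y^\ast-y_i-\eps_i(t)(\xi_i-u_i)\big),\qquad \eps_i(t)=\frac{h}{(t+t_i)^{a}},\\
u_i&=\prox_i(\xi_i).
\end{align}
\end{subequations}
The gains $k_i>0$ and the clock offsets $t_i>0$ are arbitrary. The constants $h>0$ and $a\in[\frac{19}{20},1]$ are common to all nodes. Thus node $i$ uses only its own output, cost and clock, and its input constraint holds at all times. We write
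\[
\eps(t)=h(1+t)^{-a},\qquad \tau(t)=1+\int_0^t\eps(t')\,dt' .
\]
The function $\tau$ grows like $t^{1-a}$ if $a<1$, and like $\log t$ if $a=1$. The main result is as follows.

\begin{theorem}\label{t:main}
Assume the convexity and feasibility conditions. Then, for every initial value of $(x^1,\eta,\xi)$, the closed loop \eqref{e:net}, \eqref{e:ctrl} has a unique solution on $[0,\infty)$, and the following statements hold.
\begin{enumerate}
\item[i)] $x(t)\to\bar x$, and $y_i(t)\to y^\ast$ for every $i\in\I$.
\item[ii)] $\dist(u(t),\F)\to0$ and $C(u(t))\to C_{\rm opt}$.
\item[iii)] If the $C_i$ are strictly convex and coercive, then $u(t)\to\bar u$.
\item[iv)] If there are $v$ and $\nu$ with $C(v)=C_{\rm opt}$, $\B\nu=Ev+d$ and $H_e^*(\nu)<\infty$, then $|C(u(t))-C_{\rm opt}|=O(1/\tau(t))$.
\end{enumerate}
\end{theorem}
\SA

\begin{remark}
The mechanism can be described informally. The vector $\xi_i-u_i$ is a marginal cost, and the leak shifts the set point of node $i$ by $-\eps_i$ times this vector. The edges integrate the resulting output differences, which transfers supply from expensive nodes to cheap ones. Across a saturated edge the marginal costs remain different. The edge state then keeps growing, while its flow settles. The output error vanishes because $\eps\to0$, and the transfer is completed because $\eps$ is not integrable. We have not optimized the range of $a$.
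\end{remark}

Next, we drop the convexity condition and assume, as in \cite{MD15}, that the cheapest balancing input is feasible. For $G_i=I$ and $C_i(u_i)=\frac12u_i^TQ_iu_i$, the hypothesis below is the feasibility hypothesis of \cite[Theorem~4]{MD15}.

\begin{theorem}\label{t:local}
Let the $C_i$ be strictly convex. Assume the feasibility condition, and suppose that some $\lambda\in\R^m$ belongs to $\partial C_i(u_i^0)$ for all $i\in\I_c$. Fix $a$, $k_i$ and $t_i$. Then there are $h_0>0$ and a neighborhood of $(\bar x^1,\eta^0,u^0+\one\otimes\lambda)$ with the following property. For $0<h\le h_0$, every solution of \eqref{e:net}, \eqref{e:ctrl} that starts in this neighborhood, with $x_i\in\Omega_{n,i}$ for $i\in\I_2$, exists on $[0,\infty)$. Moreover, $(x,\eta)$ converges to an equilibrium with all outputs equal to $y^\ast$, and $u$ converges to $u^0$, the minimizer of $C$ over $\A$.
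\end{theorem}
\SA

Unlike distributed averaging, the controller \eqref{e:ctrl} depends on time. When the capacities are unknown, communication cannot replace this dependence. Consider any time-invariant controller with access to all outputs,
\begin{equation}\label{e:ti}
\dot\zeta=f_1(\zeta,y),\qquad u=f_2(\zeta,y),
\end{equation}
where $\zeta$ is finite-dimensional and $f_1,f_2$ are continuous.

\begin{proposition}\label{p:ti}
Assume the convexity and feasibility conditions, and let the $C_i$ be strictly convex and coercive. Suppose that $\bar u$ does not minimize $C$ over $\A$, and that \eqref{e:net}, \eqref{e:ti} has a solution with $\zeta$ bounded, $\tilde y\to0$ and $u\to\bar u$. Replace $H_e$ by $\frac12|\eta|^2$ and keep the controller. Then the new closed loop has a solution along which the input is constant and is not optimal for the new network.
\end{proposition}
\SA

\section{Case study}\label{s:case}

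Take a microgrid with generators $\mathcal V_G$, droop-controlled inverters $\mathcal V_I$, and frequency dependent loads $\mathcal V_L$, as in \cite{MD15}:
\begin{align*}
M_i\dot\omega_i&=-R_i\omega_i-(B\mu)_i+u_i+\delta_i, && i\in\mathcal V_G,\\
0&=-R_i\omega_i-(B\mu)_i+u_i+\delta_i, && i\in\mathcal V_I,\\
0&=-R_i\omega_i-(B\mu)_i+\delta_i, && i\in\mathcal V_L .
\end{align*}
Here $\omega$ is the frequency deviation, $M_i,R_i>0$, and $\dot\eta=B^T\omega$. Suppose that each link is a converter that transmits power in proportion to the angle difference, up to a rating $\kappa_k>0$. That is, $\mu_k=\sat_{[-\kappa_k,\kappa_k]}(\gamma_k\eta_k)$ with $\gamma_k>0$, where $\sat$ is the projection onto the indicated interval.

This is a network of the form \eqref{e:net} with $\I_1=\mathcal V_G$, quadratic nodal Hamiltonians, and $y^\ast=0$. We can take $\Omega_{e,k}=(-\kappa_k/\gamma_k,\kappa_k/\gamma_k)$, and the convexity condition holds. Let $C_i(u_i)=\frac12q_iu_i^2$ on $[u_i^-,u_i^+]$, with $q_i>0$, and $C_i=+\infty$ elsewhere. Then $\bar u$ solves the dispatch problem
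\begin{equation}\label{e:dispatch}
\min_{u,\mu}\ \tfrac12\sum_iq_iu_i^2\quad\text{subject to}\quad B\mu=Eu+\delta,\quad|\mu_k|\le\kappa_k,\quad u_i^-\le u_i\le u_i^+ .
\end{equation}
The controller \eqref{e:ctrl} reads
\[
\dot\xi_i=-k_i\big(\omega_i+\eps_i(t)(\xi_i-u_i)\big),\qquad u_i=\sat_{[u_i^-,u_i^+]}\Big(\frac{\xi_i}{1+q_i}\Big).
\]
Suppose that the constraints in \eqref{e:dispatch} can be met with strict inequalities. By Theorem~\ref{t:main}, $\omega\to0$ and $u\to\bar u$ from every initial state, although the ratings $\kappa_k$ do not appear in the controller.

For a concrete instance, connect a generator (node 1) and an inverter (node 2) to a load (node 3) by links with ratings $1$ and $5$, respectively. Take $\delta=(0,0,-4)$, $q_1=q_2=1$, and no input bounds. The input $(0,4)$ is strictly feasible, and our controller yields $u\to(1,3)$. The cheapest balancing input $(2,2)$ is infeasible, and the averaging controller of \cite{MD15},
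\[
\dot u_1=u_2-u_1-\omega_1,\qquad \dot u_2=u_1-u_2-\omega_2,
\]
does not restore the frequency from any initial state. Indeed, $\omega\to0$ would give $u_1-u_2\to0$. The sum of the three nodal equations would then give $\int_t^{t+1}u_1\to2$, whereas the equation of node 1 gives $\limsup\int_t^{t+1}u_1\le1$.

For alternating current lines, $\mu_k=\gamma_k\sin\eta_k$, the convexity condition fails. Theorem~\ref{t:local} covers such lines in the absence of congestion. We make no claim about congested sinusoidal lines.

\section{Conclusions}\label{s:conc}

Under the convexity condition, the feasibility hypothesis that yields output agreement also yields optimal output agreement. The convergence is global, the costs may be nonsmooth, and the edge capacities need not be known. Under congestion the edge states may have to diverge, and time-invariant output feedback with bounded state cannot serve all networks. Open questions include the best attainable rate, the full range of admissible exponents $a$, and the treatment of time-varying disturbances under congestion.

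\section{Appendix}\label{s:app}

We repeatedly use the fact that a finite convex function on a Euclidean space with a unique minimizer grows at least linearly, that is, it is bounded below by $c_1|z|-c_2$ with $c_1>0$.

\medskip
\noindent\textbf{Proof of Lemma~\ref{l:F}:}
Let $\K=\dom H_e^*$, which is convex. The range of $\nabla H_e$ is the set where $\partial H_e^*$ is nonempty, and this set lies between $\inte\K$ and $\K$ \cite[Theorems 23.4 and 23.5]{Rock}. Put $\nu^0=\nabla H_e(\eta^0)$. The function $H_e(\eta)-\eta^T\nu^0$ is convex, and strictly convex near its minimizer $\eta^0$. It therefore grows at least linearly, and so $\nu^0\in\inte\K$.

The set $\F'=\{v:Ev+d\in\B\K\}$ is convex, and $\F\subseteq\F'\subseteq\A$. Let $v\in\cl\F'$, $\alpha\in(0,1)$, and $v_\alpha=(1-\alpha)v+\alpha u^0$. Choose $v'\in\F'$ and $\nu'\in\K$ with $\B\nu'=Ev'+d$. Since $E(v-v')\in\im\B$, the vector
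\[
\nu=(1-\alpha)\nu'+\alpha\Big(\nu^0+\frac{1-\alpha}{\alpha}\,\B^+E(v-v')\Big)
\]
satisfies $\B\nu=Ev_\alpha+d$. If $v'$ is close enough to $v$, the vector in the large parentheses lies in $\inte\K$, and hence so does $\nu$. Thus $v_\alpha\in\F$, and $C_{\rm opt}\le(1-\alpha)C(v)+\alpha C(u^0)$. Letting $\alpha\to0$ gives $\cl\F=\cl\F'$ and $C_{\rm opt}\le C(v)$. The last assertion follows from lower semicontinuity, coercivity and strict convexity.
\EP

\noindent\textbf{Proof of Proposition~\ref{p:escape}:}
The argument just given for $\nu^0$ now applies to every value of $\nabla H_e$. Hence the range of $\nabla H_e$ is the open set $\inte\K$, and $\F$ is open relative to $\A$. If $\bar u$ were in $\F$, it would be a local, and thus a global, minimizer of $C$ over $\A$. This is excluded, so $\bar u\notin\F$.

Suppose that $\eta(T_j)\to\eta_\infty$ for some sequence $T_j\to\infty$. Since $\dot\eta\to0$, the convergence is uniform on the intervals $[T_j,T_j+1]$. By \eqref{e:r}, the integral of $r$ over these intervals tends to zero. Therefore $E\bar u+d=\B\nabla H_e(\eta_\infty)$, which contradicts $\bar u\notin\F$. Hence $|\eta|\to\infty$, and $\dot\eta=\B^T\tilde y$ shows that $\tilde y$ is not integrable.
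\EP

\noindent\textbf{Proof of Theorem~\ref{t:main}:}
Adding constants to the costs does not change the controller, so we assume $C_i\ge0$. Put $g_i=\xi_i-u_i\in\partial C_i(u_i)$ and $K=\bdiag(k_iI_m)$, and let $\rho>0$ be the smallest eigenvalue of $R$. The letter $c$ denotes positive constants that may depend on the data and on the initial state, but not on time. We have $\tau\to\infty$ and
\begin{equation}\label{e:eps}
\dot\tau=\eps\le c\,\tau^{-19},\qquad |\eps_i-\eps|\le\frac{c\,\eps}{1+t}\le c\,\eps\,\tau^{-4}.
\end{equation}
The first bound holds because $19(1-a)\le a$.

\medskip
\noindent\emph{Step 1: storage functions.}
Let $\Phi_i(\xi_i)=\max_w\{\xi_i^Tw-C_i(w)-\frac12|w|^2\}$. This function is convex, the maximum is attained at $\prox_i(\xi_i)$, and $\nabla\Phi_i=\prox_i$; see \cite{Moreau}. Call a pair $(\nu,v)$ \emph{admissible} if $\B\nu=Ev+d$, $H_e^*(\nu)<\infty$ and $C(v)<\infty$. For such a pair, define $V=W_n+W_e+W_c$ by
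\begin{align*}
W_n&=H_n^1(x^1)-H_n^1(\bar x^1)-\nabla H_n^1(\bar x^1)^T(x^1-\bar x^1),\\
W_e&=H_e(\eta)+H_e^*(\nu)-\nu^T\eta,\\
W_c&=\sum_{i\in\I_c}k_i^{-1}\big(\Phi_i(\xi_i)+C_i(v_i)+\tfrac12|v_i|^2-\xi_i^Tv_i\big).
\end{align*}
All three terms are nonnegative. The function maximized in the definition of $\Phi_i$ is strongly concave, which gives
\begin{equation}\label{e:uv}
\sum_i\frac{|u_i-v_i|^2}{2k_i}\le W_c\le V .
\end{equation}
Multiply the first two equations of \eqref{e:inc} by $e^1$ and $e^2$, respectively, and add them. This gives $\dot W_n=-e^TRe+\tilde y^Tr$. Moreover,
\[
\dot W_e=\tilde y^T\B(\mu-\nu),\qquad \dot W_c=-\tilde y^TE(u-v)-\sum_i\eps_i\,g_i^T(u_i-v_i).
\]
Since $r=E(u-v)-\B(\mu-\nu)$, we obtain
\begin{equation}\label{e:dV}
\dot V=-e^TRe-\sum_i\eps_i\,g_i^T(u_i-v_i)\le-\rho|e|^2+\sum_i\eps_i\big(C_i(v_i)-C_i(u_i)\big).
\end{equation}

\medskip
\noindent\emph{Step 2: growth of the solution.}
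After the substitution $e^2=-(A^2)^{-1}G^2r^2$, the closed loop is an ordinary differential equation in $(x^1,\eta,\xi)$ with a locally Lipschitz right-hand side. The state $x^2$ is a continuous function of $e^2$.

Let $V^0$ be the storage function of the admissible pair $(\nu^0,u^0)$, where $\nu^0=\nabla H_e(\eta^0)$. Its terms $W_n$ and $W_e$ have unique minimizers, so they grow at least linearly. The same growth holds for $W_c$. Indeed, $C_i$ is bounded on a closed ball of some radius $\beta>0$ around $u_i^0$, and restricting $w$ to this ball gives $\Phi_i(\xi_i)-\xi_i^Tu_i^0\ge\beta|\xi_i|-c$. By \eqref{e:dV}, $\dot V^0\le-\rho|e|^2+c\eps$. Hence the solution exists for all $t\ge0$, and
\begin{equation}\label{e:growth}
V^0+|x^1|+|\eta|+|\xi|+|u|+|g|+\int_0^t|e|^2\le c\,\tau(t).
\end{equation}

We record two consequences. First, \eqref{e:uv}, the equality in \eqref{e:dV}, and \eqref{e:growth} give $\dot V\le c\,\eps\tau\sqrt V$ for every admissible pair, with $c$ independent of the pair. Thus
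\begin{equation}\label{e:sqrt}
\sqrt{V(t)}\le\sqrt{V(t')}+c\,\tau(t)\big(\tau(t)-\tau(t')\big),\qquad t'\le t .
\end{equation}
Second, let $u'=\prox(\xi')$ and $u''=\prox(\xi'')$ with $|\xi'|,|\xi''|\le c\tau$. The subgradient inequalities at $u'$ and $u''$ give
\begin{equation}\label{e:lip}
|C(u')-C(u'')|\le c\,\tau|u'-u''|,\qquad 0\le C(u')\le C(u^0)+(\xi'-u')^T(u'-u^0)\le c\,\tau^2 .
\end{equation}
In particular, $C(u(t))$ is continuous in $t$.

\medskip
\noindent\emph{Step 3: a nearby equilibrium.}
Put $z=\col(\eta,\xi)$, and let $P(z)=V^0-W_n$. The function $P$ is convex and grows at least linearly. Define
\[
D=\begin{bmatrix}\B^T\\-KE^T\end{bmatrix},\qquad f=\begin{bmatrix}0\\-\col(k_i\eps_ig_i)\end{bmatrix}.
\]
The matrix $D$ is injective, because the graph is connected and $\I_c\ne\emptyset$. We have
\begin{equation}\label{e:z}
\dot z=D\tilde y+f,\qquad \nabla P(z)=\col\big(\mu-\nu^0,\,K^{-1}(u-u^0)\big),\qquad D^T\nabla P(z)=-r .
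\end{equation}

For each $t$, choose a minimizer $z_t=\col(\eta_t,\xi_t)$ of $P$ on the affine space $z(t)+\im D$. Set $\nu_t=\nabla H_e(\eta_t)$ and $v_t=\prox(\xi_t)$. No regularity of this choice in $t$ is needed. The condition $D^T\nabla P(z_t)=0$ reads $\B\nu_t=Ev_t+d$. Hence $v_t\in\F$, and $(\nu_t,v_t)$ is admissible. Its storage function is
\[
V_t=W_n+P(z)-P(z_t)-\nabla P(z_t)^T(z-z_t).
\]
Since $P(z_t)\le P(z(t))$, we also have $|z_t|\le c\tau(t)$. We claim that, for all large $t$,
\begin{equation}\label{e:gap}
V_t(t)\le c\,\tau(t)^{-6}.
\end{equation}

To prove this, fix $t$ and write $T=\tau(t)$ and $L=T^{15}$. By \eqref{e:eps}, the derivative of $\tau^{20}$ is bounded. Therefore $L\le t$ for large $t$, and
\[
T^{19}\big(T-\tau(t-L)\big)\le T^{20}-\tau(t-L)^{20}\le cL .
\]
Consequently,
\begin{equation}\label{e:window}
T-\tau(t-L)\le c\,T^{-4}.
\end{equation}
On the interval $\mathcal J=[t-L,t]$, define $\theta$ and $q$ by
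\[
\dot\theta=\tilde y,\quad D\theta(t)=z(t)-z_t,\qquad \dot q=f,\quad q(t)=0 .
\]
By \eqref{e:z}, $z-z_t=D\theta+q$ on $\mathcal J$. By \eqref{e:growth} and \eqref{e:window}, $|q|\le cT^{-3}$ on $\mathcal J$. Injectivity of $D$ then gives $|\theta|\le cT$ on $\mathcal J$.

The edge component of $q$ is zero. Using convexity, then \eqref{e:z}, and then \eqref{e:uv}, we find on $\mathcal J$ that
\begin{align*}
V_t&\le (e^1)^T(x^1-\bar x^1)+\big(\nabla P(z)-\nabla P(z_t)\big)^T(D\theta+q)\\
&\le cT|e|-r^T\theta+c\,|u-v_t|\,|q|\\
&\le cT|e|-r^T\theta+\tfrac12V_t+cT^{-6}.
\end{align*}
Next, \eqref{e:r} and an integration by parts give
\[
-\int_{\mathcal J}r^T\theta=-\big[p^T\theta\big]_{t-L}^{t}+\int_{\mathcal J}\big(p^T\tilde y+\theta^TG^+Ae\big)\le cT^2+cT\int_{\mathcal J}|e| .
\]
By the Cauchy--Schwarz inequality and \eqref{e:growth}, $\int_{\mathcal J}|e|\le c\sqrt{LT}=cT^8$. Altogether,
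\[
\frac1L\int_{\mathcal J}V_t\le\frac{cT^9}{L}+cT^{-6}\le cT^{-6}.
\]
Thus $V_t(t')\le cT^{-6}$ for some $t'\in\mathcal J$. Now \eqref{e:sqrt} and \eqref{e:window} yield \eqref{e:gap}.

\medskip
\noindent\emph{Step 4: output agreement.}
By \eqref{e:uv}, \eqref{e:lip} and \eqref{e:gap},
\begin{equation}\label{e:close}
|u(t)-v_t|\le c\,\tau(t)^{-3},\qquad |C(u(t))-C(v_t)|\le c\,\tau(t)^{-2}.
\end{equation}
Since $v_t\in\F$, this gives $\dist(u(t),\F)\to0$ and
\begin{equation}\label{e:lower}
C(u(t))\ge C_{\rm opt}-c\,\tau(t)^{-2}.
\end{equation}
By \eqref{e:gap} we also have $W_n\to0$, so $x^1\to\bar x^1$.

Suppose that $\I_2\ne\emptyset$, so that $\nabla H_e$ is uniformly continuous. Given $\alpha>0$, choose $\beta>0$ such that the values of $\nabla H_e$ at points within distance $\beta$ differ by at most $\alpha/2$. The edge term of $V_t$ is a nonnegative function of $\eta$, with gradient $\nabla H_e(\eta)-\nu_t$. If $|\mu(t)-\nu_t|\ge\alpha$, then a step of length $\beta$ from $\eta(t)$ against this gradient lowers the function by at least $\alpha\beta/2$. This forces $V_t(t)\ge\alpha\beta/2$, which is impossible for large $t$. Hence $\mu(t)-\nu_t\to0$, and
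\[
r(t)=E(u(t)-v_t)-\B(\mu(t)-\nu_t)\to0 .
\]
It follows that $e^2\to0$ and $x^2\to\bar x^2$. This proves i).

\medskip
\noindent\emph{Step 5: convergence of the cost.}
We use $\tau$ as the time variable, and define the continuous function $\varphi$ by $\varphi(\tau(t))=C(u(t))$. Fix $s_0\ge1$ such that \eqref{e:gap} and \eqref{e:close} hold whenever $\tau(t)\ge s_0$. Let $T=\tau(t)$ be large, and put
\[
\psi(s)=\frac1{T-s}\int_s^T\varphi,\qquad s_0\le s<T .
\]
As in \cite{SZ}, we pass from the long average $\psi(s_0)$ to the last value $\varphi(T)$.

For a fixed admissible pair $(\nu,v)$, the bounds \eqref{e:eps}, \eqref{e:dV} and \eqref{e:lip} give
\begin{equation}\label{e:regret}
\dot V\le\eps\big(C(v)-C(u)+c\,\tau^{-2}\big),
\end{equation}
where $c$ may depend on $v$. We have $V\ge0$ and $\int_0^\infty\eps\tau^{-2}=1$. Integration therefore yields
\begin{equation}\label{e:long}
\psi(s_0)\le C(v)+\frac{c_{\nu,v}}{T},
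\end{equation}
with a constant $c_{\nu,v}$ that depends on the pair but not on $T$.

Now let $s=\tau(t')\in[s_0,T)$, and take the pair $(\nu_{t'},v_{t'})$. By \eqref{e:lip}, $C(v_{t'})\le cs^2$. Hence \eqref{e:regret} holds for this pair on $[t',t]$, with a constant independent of $t'$ and $t$. Integrating, and using \eqref{e:gap} and \eqref{e:close} at time $t'$, we obtain
\[
\int_s^T\varphi\le(T-s)\big(\varphi(s)+cs^{-2}\big)+cs^{-6}.
\]
Consequently,
\[
\psi'(s)=\frac{\psi(s)-\varphi(s)}{T-s}\le\frac{c}{s^2(T-s)}+\frac{c}{s^6(T-s)^2}.
\]
The integral of the right-hand side over $[s_0,T/2]$ is $O(1/T)$. Its integral over $[T/2,T-T^{-4}]$ is $O(T^{-2}\log T)$. Therefore
\begin{equation}\label{e:short}
\psi(T-T^{-4})\le\psi(s_0)+\frac cT .
\end{equation}

Finally, let $s=\tau(t')\in[T-T^{-4},T]$. By \eqref{e:sqrt} and \eqref{e:gap}, $\sqrt{V_{t'}(t)}\le cT^{-3}$. By \eqref{e:uv} and \eqref{e:close}, both $u(t)$ and $u(t')$ are then within $cT^{-3}$ of $v_{t'}$. So \eqref{e:lip} gives $|\varphi(T)-\varphi(s)|\le cT^{-2}$. Averaging over $s$, and using \eqref{e:short} and \eqref{e:long}, we conclude that
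\begin{equation}\label{e:upper}
C(u(t))\le C(v)+\frac{c_{\nu,v}+c}{\tau(t)}
\end{equation}
for every admissible pair and all large $t$.

Every $v\in\F\cap\dom C$ belongs to an admissible pair. Thus \eqref{e:lower} and \eqref{e:upper} give $C(u(t))\to C_{\rm opt}$, which completes ii). The same two bounds give iv). Under the hypotheses of iii), $u$ is bounded because $C(u)$ is bounded. Each limit point of $u$ lies in $\cl\F$ and, by lower semicontinuity, has cost at most $C_{\rm opt}$. By Lemma~\ref{l:F}, it equals $\bar u$.
\EP

\noindent\textbf{Proof of Theorem~\ref{t:local}:}
For $v\in\A$ we have $C(v)\ge C(u^0)+\lambda^T\sum_i(v_i-u_i^0)=C(u^0)$. So $u^0$ minimizes $C$ over $\A$, and it is the only minimizer by strict convexity.

Restrict the Hamiltonians to the sets $\Omega_{n,i}$ and $\Omega_e$, also in the definitions of $H_e^*$ and $\F$. Step 1 above remains valid there. The function $V^0$ vanishes at $(\bar x^1,\eta^0,u^0+\one\otimes\lambda)$. For small $c_0>0$, the set $S=\{V^0\le c_0\}$ is compact. As $c_0\to0$, the values of $(x^1,\eta,u)$ on $S$ tend uniformly to $(\bar x^1,\eta^0,u^0)$, and those of $r$ tend to zero. By invariance of domain, $\nabla H_{n,i}$ maps $\Omega_{n,i}$ homeomorphically onto an open set. We can therefore fix $c_0$ such that the algebraic equations have a unique, continuous solution $x_i\in\Omega_{n,i}$ on a neighborhood of $S$.

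Monotonicity of $\partial C_i$ gives $(g_i-\lambda)^T(u_i-u_i^0)\ge0$. Also, $\sum_{i\in\I_c}(u_i-u_i^0)=\sum_{i\in\I}r_i$. As long as the solution is in $S$, the equality in \eqref{e:dV} and \eqref{e:r} yield
\begin{align*}
\dot V^0&\le-\rho|e|^2-\eps\lambda^T\sum_i\dot p_i+c\,\eps|e|+c\sum_i|\eps_i-\eps|\\
&\le-\eps\lambda^T\sum_i\dot p_i+c\,\eps^2+c\sum_i|\eps_i-\eps| .
\end{align*}
Here $c$ is independent of $h$ and of the initial state in $S$. Since $p$ is bounded on $S$ and $\eps$ decreases from $h$, an integration by parts bounds the integral of the first term by $ch$. The other two terms have integrals at most $ch^2$ and $ch$. Hence $V^0(t)\le V^0(0)+c(h+h^2)$. Choose $h_0$ with $c(h_0+h_0^2)<c_0/2$. Then solutions with $V^0(0)<c_0/2$ remain in $S$ and exist for all time.

Steps 2--5 now apply to these solutions. Indeed, they use convexity only between points of the solution and the comparison points, all of which lie in the restricted domains. The minimizer $z_t$ exists in the open set $\{\eta\in\Omega_e\}$, because $\{P\le c_0\}$ is compact. In Step 4, $\nabla H_e$ is uniformly continuous on a compact neighborhood, within $\Omega_e$, of the edge states that occur in $S$. We obtain $x\to\bar x$, $r\to0$, $\dist(u,\A)\to0$ and $C(u)\to C(u^0)$. Since $u$ is bounded, lower semicontinuity gives $u\to u^0$.

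It remains to show that $\eta$ converges. Two limit points $\eta',\eta''\in\Omega_e$ satisfy $\eta'-\eta''\in\im\B^T$ and $\B\nabla H_e(\eta')=\B\nabla H_e(\eta'')=Eu^0+d$. Hence $(\eta'-\eta'')^T(\nabla H_e(\eta')-\nabla H_e(\eta''))=0$, and strict convexity gives $\eta'=\eta''$.
\EP

\noindent\textbf{Proof of Proposition~\ref{p:ti}:}
The shifted functions $\zeta(\cdot+j)$, $j=1,2,\ldots$, are uniformly bounded and, for large $j$, have uniformly bounded derivatives. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a function $\hat\zeta$. Passing to the limit in the integral form of \eqref{e:ti} gives
\[
\dot{\hat\zeta}=f_1(\hat\zeta,\one\otimes y^\ast),\qquad f_2(\hat\zeta,\one\otimes y^\ast)\equiv\bar u .
\]
In the new network $\nabla H_e(\eta)=\eta$, so its feasible set is all of $\A$. Since $\bar u\in\A$, the point $(\bar x,\B^+(E\bar u+d))$ is an equilibrium of the new network with input $\bar u$ and outputs $y^\ast$. Together with $\hat\zeta$, it forms a solution of the new closed loop. Along this solution $u\equiv\bar u$, which does not minimize $C$ over $\A$.
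\EP

\begin{thebibliography}{17}

\bibitem{AC}
H.~Attouch and M.-O. Czarnecki. Asymptotic behavior of coupled dynamical systems with multiscale aspects. \emph{Journal of Differential Equations}, 248, 2010. arXiv:0904.0397.

\bibitem{BZA}
M.~B\"urger, D.~Zelazo, and F.~Allg\"ower. Duality and network theory in passivity-based cooperative control. \emph{Automatica}, 50(8):2051--2061, 2014.

\bibitem{CPS}
R.~Cominetti, J.~Peypouquet, and S.~Sorin. Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. \emph{Journal of Differential Equations}, 245, 2008.

\bibitem{JOGC}
B.~Jayawardhana, R.~Ortega, E.~Garc\'ia-Canseco, and F.~Casta\~nos. Passivity of nonlinear incremental systems: Application to PI stabilization of nonlinear RLC circuits. \emph{Systems \& Control Letters}, 56(9):618--622, 2007.

\bibitem{JCZC}
Y.~Jiang, W.~Cui, B.~Zhang, and J.~Cort\'es. Stable reinforcement learning for optimal frequency control: A distributed averaging-based integral approach. arXiv:2205.00411, 2022.

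\bibitem{MZL}
E.~Mallada, C.~Zhao, and S.~Low. Optimal load-side control for frequency regulation in smart grids. \emph{IEEE Transactions on Automatic Control}, 62(12), 2017.

\bibitem{MD15}
N.~Monshizadeh and C.~De~Persis. Output agreement in networks with unmatched disturbances and algebraic constraints. arXiv:1504.03609, 2015.

\bibitem{MD17}
N.~Monshizadeh and C.~De~Persis. Agreeing in networks: Unmatched disturbances, algebraic constraints and optimality. \emph{Automatica}, 75:63--74, 2017.

\bibitem{Moreau}
J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93:273--299, 1965.

\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Rey}
J.~M. Rey, P.~Mart\'i, M.~Velasco, J.~Miret, and M.~Castilla. Secondary switched control with no communications for islanded microgrids. \emph{IEEE Transactions on Industrial Electronics}, 64(11), 2017.

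\bibitem{Rock}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{SZ}
O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In \emph{Proceedings of the 30th International Conference on Machine Learning}, 2013.

\bibitem{SP}
J.~W. Simpson-Porco. On stability of distributed-averaging proportional-integral frequency control in power systems. arXiv:2003.04461, 2020.

\bibitem{SDS}
T.~Stegink, C.~De~Persis, and A.~van~der Schaft. A unifying energy-based approach to stability of power grids with market dynamics. \emph{IEEE Transactions on Automatic Control}, 62(6), 2017.

\bibitem{WDM}
E.~Weitenberg, C.~De~Persis, and N.~Monshizadeh. Exponential convergence under distributed averaging integral frequency control. \emph{Automatica}, 98:103--113, 2018.

\bibitem{leaky}
E.~Weitenberg, Y.~Jiang, C.~Zhao, E.~Mallada, C.~De~Persis, and F.~D\"orfler. Robust decentralized secondary frequency control in power systems: Merits and trade-offs. arXiv:1711.07332, 2017.

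\end{thebibliography}
\end{document}
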